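# A Short Proof that Analog Polar Encoding Achieves the Optimal Dimension Rate

Claude

*Autonomous unpublished manuscript*

*Abstract*—Li, Mahdavifar and Kang stated that analog polar encoding achieves dimension rate $1-p$ across the sparse additive noisy channel (SANC), with error probability $O(2^{-M^\beta})$ at block length $M$ for every $0<\beta<1/2$. We give an elementary proof of this theorem for the same encoding matrix. A dimension count shows that $\mathcal L_0$ decoding succeeds almost surely when every non-zero codeword has at least two non-zero entries outside the noise support. Under the polar transformation, the smallest number of such entries obeys a minimum-and-sum recursion. These two facts give the theorem up to a factor $M$ in the error bound, and a counting argument removes that factor.

## I. Introduction

Compressed sensing (CS) asks how few linear measurements determine a sparse vector. In the noiseless problem, $\mathbf e\in\mathbb R^M$ must be recovered from

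$$\mathbf y'=\mathbf F\mathbf e. \tag{1}$$

Suppose that the entries of $\mathbf e$ are i.i.d., that each is non-zero with probability $p$, and that the non-zero values have a density. Wu and Verdú [2] showed, using random matrices, that the optimal number of measurements is $(p+o(1))M$.

Li, Mahdavifar and Kang [1] proposed a deterministic matrix whose kernel is a polar code [3] over the reals. Their main result [1, Theorem 2] is that this code has dimension rate tending to $1-p$ and error probability $O(2^{-M^\beta})$. Their proof polarizes the mutual information dimension (MID) and shows that the rows of the encoding matrix are distinct. It then analyzes, case by case, a decoder that looks for repeated solutions among all square subsystems.

In this paper we follow one integer instead: the number of non-zero entries of a codeword that escape the noise. We call it the *margin*. It determines the MID and also controls the decoder. No calculation with densities or with pairs of subsystems is needed. The argument also avoids a step of [1] that is not valid as written (Remark 1).

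The paper is organized as follows. Section II reduces decoding to a condition on margins. Section III gives the recursion for margins and states the theorem. Section IV returns to the measurement matrix, and Section V concludes. The proofs are in the appendices.

Several earlier works are close to ours. Haghighatshoar and Abbe [5] proved polarization of information dimension under the Hadamard transform. Abbe and Wigderson [6] showed by linear algebra that conditional ranks follow the erasure recursion over every field. This is the margin-zero part of our Proposition 2, and the use of rank in Proposition 3 is in the spirit of both papers. Yuan *et al.* [7] proved that successive cancellation achieves the optimal rate for more general sources. They select Hadamard rows by a different rule and obtain polynomially small error through an entropy analysis.

The hypothesis of our Proposition 1 is the condition behind the Metzner–Kapturowski decoder for interleaved codes [8], made explicit in [9]. Its proof is a genericity argument of the kind used in [2]. We also use the polynomial description of polar codes [10] and a standard contraction inequality for the erasure recursion (see [11]).

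Three classical results are used without proof and stated where needed. They are the rate of polarization of the binary erasure channel [4], Rényi's dimension formula [12], and the description of the lightest Reed–Muller codewords [13], [14]. The first two are also used in [1]. No result of [1] is assumed. Throughout, $0<p<1$ is fixed and logarithms are to base 2.

## II. Decoding across Sparse Noisy Channel by a Dimension Count

Let $\mathbf A$ be a real $M\times N$ matrix of rank $N$. When the codeword $\mathbf A\mathbf x$ is sent across $SANC(p)$, the output is

$$\mathbf y=\mathbf A\mathbf x+\mathbf e.$$

The support $E$ of $\mathbf e$ contains each coordinate independently with probability $p$. Given $E$, the non-zero entries of $\mathbf e$ are independent and absolutely continuous, for example Gaussian. The *dimension rate* is $N/M$.

The $\mathcal L_0$ decoder returns the $\hat{\mathbf x}$ that minimizes the number of non-zero entries of $\mathbf y-\mathbf A\hat{\mathbf x}$. A tie counts as an error. Its error probability $P_e$ does not depend on $\mathbf x$.

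*Definition 1* (*Margin*): The margin of a vector $\mathbf c$ is $\mu(\mathbf c)=|\operatorname{supp}(\mathbf c)\setminus E|$.

A receiver that knew $E$ would need every non-zero codeword to have margin at least 1. One more unit makes knowledge of $E$ unnecessary.

*Proposition 1*. Condition on a set $E$ for which every non-zero codeword has margin at least 2. Then the $\mathcal L_0$ decoder is correct with probability one.

Proof. In Appendix I.

*Remark 1*: Theorem 2 of [1] fixes the encoder and leaves the decoder free. Its proof asserts that, when the rows of $\mathbf A$ are distinct, two non-singular $N\times N$ subsystems almost surely do not share a wrong solution. Distinct rows do not ensure this. Take the code of affine functions on $\{0,1\}^3$, with a single noisy point $j$, and a face of the cube that avoids $j$. Any three points of that face, together with $j$, give a non-singular subsystem. All four such subsystems have the same wrong solution. For this reason we use $\mathcal L_0$ decoding.

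## III. Polarization of the Margin

### A. Definitions and Notation

Let $M=2^n$. The polar transformation of [1] is $\mathbf H=\mathbf G_0^{\otimes n}\mathbf B$, where $\mathbf B$ is the bit reversal matrix and

$$\mathbf G_0=\begin{pmatrix}\kappa&\kappa\\0&1\end{pmatrix},\qquad \kappa\ne0.$$

Label its columns by the strings $w\in\{-,+\}^n$ in lexicographic order, with $-$ before $+$.

Since $\mathbf B$ commutes with $\mathbf G_0^{\otimes n}$, it only permutes rows, and $\kappa$ only rescales rows. The receiver can undo both operations, so we omit $\mathbf B$ and take $\kappa=1$. Then $\mathbf G_0$ evaluates $u_-\xi+u_+$ at $\xi=1,0$. Hence $\mathbf H\mathbf u$ is the table of values on $\{0,1\}^n$ of

$$f(\xi)=\sum_w u_w\xi^w,\qquad \xi^w=\prod_{k:\,w_k=-}\xi_k.$$

All polynomials below are multilinear and are identified with their tables of values. We say that $f\neq0$ *starts at* $w$ if $w$ is the first string with $u_w\ne0$.

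Write $ab$ for the concatenation of two strings, $|b|$ for the length of $b$, and $r(b)$ for its number of $+$ signs. Define

$$z(\varnothing)=p,\qquad z(a{-})=2z(a)-z(a)^2,\qquad z(a{+})=z(a)^2. \tag{2}$$

### B. Recursion for the Margin

*Definition 2*: Fix a field and a string $w$. Let $E$ contain each point of $\{0,1\}^{|w|}$ independently with probability $p$. The random variable $D_w$ is the smallest margin of a polynomial that starts at $w$.

Let $f$ start at $ab$. Split the variables as $(\xi,\eta)\in\{0,1\}^{|a|}\times\{0,1\}^{|b|}$, and write

$$f(\xi,\eta)=\sum_{a'}\xi^{a'}g_{a'}(\eta).$$

Then $g_{a'}=0$ for $a'<a$, and $g_a$ starts at $b$. So the slice $f(\cdot,\eta)$ starts at $a$ whenever $g_a(\eta)\ne0$. Let $D_a(\eta)$ be the value of $D_a$ for the set $\{\xi:(\xi,\eta)\in E\}$. These variables are independent copies of $D_a$, and

$$\mu(f)\ \ge\sum_{\eta:\,g_a(\eta)\ne0}D_a(\eta). \tag{3}$$

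*Proposition 2*. Over every field,

$$D_{a-}=\min\{D_a(0),D_a(1)\},\qquad D_{a+}=D_a(0)+D_a(1). \tag{4}$$

Consequently $\Pr\{D_w=0\}=z(w)$, and for all strings $a,b$,

$$\Pr\{D_{ab}\le1\}\le \frac{2^{r(b)}}{z(a)}\,z(ab). \tag{5}$$

Proof. In Appendix II.

Taking $a$ empty in (5) gives

$$\Pr\{D_w\le1\}\le \frac Mp\,z(w)\qquad\text{for }|w|\le n. \tag{6}$$

The columns in [1] are selected by their MID. Let $\mathbf y=\mathbf H\mathbf u+\mathbf e$, where the inputs $u_w$ are absolutely continuous and independent of each other and of $\mathbf e$. With $d(X)=\lim_{k\to\infty}H(\lfloor kX\rfloor)/\log k$ denoting information dimension,

$$MID(w)=d(\mathbf y,\mathbf u_{<w})+d(u_w)-d(\mathbf y,\mathbf u_{\le w}).$$

For these dimensions to be finite, the integer parts of the inputs and of the noise are taken to have finite entropy. This is used only in the next proposition.

*Proposition 3*. $MID(w)=1-z(w)$.

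Proof. In Appendix III.

### C. Analog Polar Encoding with $\mathcal L_0$ Decoding Achieves the Dimension Rate $1-p$

Given a threshold $\theta$, let $\mathbf A$ consist of the columns of $\mathbf H$ indexed by

$$\mathcal G=\{w:MID(w)\ge1-\theta\}=\{w:z(w)\le\theta\}.$$

Every non-zero codeword starts at a string in $\mathcal G$. Proposition 1 and (6) therefore give, at every block length,

$$P_e\le\sum_{w\in\mathcal G}\Pr\{D_w\le1\}\le\frac{M^2\theta}{p}. \tag{7}$$

*Theorem 1* (Theorem 2 of [1]). Let $0<\beta<1/2$ and $\theta=2^{-M^\beta}/M$. Across $SANC(p)$, the dimension rate of the analog polar code tends to $1-p$. Under $\mathcal L_0$ decoding, for all sufficiently large $M$,

$$P_e\le\Big(1+\frac1p\Big)2^{-M^\beta}.$$

Proof. In Appendix IV.

*Remark 2*: The threshold $2^{-M^\beta}/M^2$ gives the same limiting rate, and for it (7) already yields $P_e\le2^{-M^\beta}/p$. The two lemmas in Appendix IV are needed only to keep the exact threshold, and hence the exact matrix, of [1].

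## IV. The Measurement Matrix for Noiseless CS

Let $\mathbf F$ consist of the rows of $\mathbf H^{-1}$ indexed outside $\mathcal G$. Its kernel is the column space of $\mathbf A$, so the solutions of (1) are the vectors $\mathbf e-\mathbf A\mathbf x$. Thus $\mathbf e$ is the unique sparsest solution exactly when the $\mathcal L_0$ decoder succeeds. By Theorem 1, this deterministic matrix has $(p+o(1))M$ rows and recovery error probability $O(2^{-M^\beta})$. Its measurement rate is optimal by [2].

## V. Concluding Remarks

Margin zero describes erasure decoding and gives the MID. When the noise values have a density, not knowing their positions costs only one more unit of margin. The recursion (4) handles both questions. Like the decoder analyzed in [1], ours is an exhaustive search, and we make no claim about efficiency.

# APPENDIX I

## PROOF OF PROPOSITION 1

Let $V$ be the column space of $\mathbf A$, and let $\mathbb R^T$ be the space of vectors supported in $T$. Since $\mathbf e$ has a density on $\mathbb R^E$, it almost surely avoids any given finite family of proper subspaces of $\mathbb R^E$. So, almost surely, for every $T$,

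$$\mathbf e\in V+\mathbb R^T\quad\Longrightarrow\quad\mathbb R^E\subseteq V+\mathbb R^T.$$

Suppose this holds and the decoder errs. Then there is a non-zero $\mathbf c\in V$ such that $T=\operatorname{supp}(\mathbf e-\mathbf c)$ has $|T|\le|E|$. It follows that $V+\mathbb R^E\subseteq V+\mathbb R^T$. The hypothesis gives $V\cap\mathbb R^E=\{0\}$, so the first space has dimension $N+|E|$. The second has dimension at most $N+|T|$. The two spaces are therefore equal.

If some $j\in T\setminus E$ existed, the $j$-th unit vector would lie in $V+\mathbb R^E$, which gives a codeword of margin 1. Hence $T\subseteq E$. But then $\mathbf c$ has margin 0, a contradiction. ∎

# APPENDIX II

## PROOF OF PROPOSITION 2

Apply (3) with a single variable $\eta$. If $f$ starts at $a{-}$, then $g_a$ is non-zero at one or both of $0,1$. If $f$ starts at $a{+}$, then $g_a$ is a non-zero constant. This proves "$\ge$" in both parts of (4).

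Conversely, let $f_0,f_1$ attain $D_a(0),D_a(1)$, scaled to have coefficient 1 at $a$. Each of $(1-\eta)f_0$ and $\eta f_1$ starts at $a{-}$, and their sum starts at $a{+}$. This proves "$\le$".

Now $\Pr\{D_\varnothing=0\}=p$, and by (4) the probabilities $\Pr\{D_w=0\}$ obey (2). Put $q(w)=\Pr\{D_w\le1\}\ge z(w)$. Again by (4),

$$q(a{-})=q(a)(2-q(a))\le q(a)(2-z(a)),\qquad q(a{+})\le2q(a)z(a).$$

So a $-$ sign does not increase the ratio $q/z$, and a $+$ sign at most doubles it. Since $q(a)\le1$, (5) follows. ∎

# APPENDIX III

## PROOF OF PROPOSITION 3

Rényi [12] proved that an absolutely continuous vector $X\in\mathbb R^k$ with $H(\lfloor X\rfloor)<\infty$ has $d(X)=k$. Hence the dimension of a linear image of $X$ is the rank of the map. Indeed, a maximal linearly independent set of its coordinates is absolutely continuous, and the other coordinates add only $O(1)$ to each quantized entropy.

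Conditioning on $E$ changes entropies by at most $M$, independently of the quantization. We may thus compute dimensions given $E$ and then average.

Given $E$, both $(\mathbf y,\mathbf u_{<w})$ and $(\mathbf y,\mathbf u_{\le w})$ are linear images of the absolutely continuous vector $(\mathbf u,\mathbf e_E)$. Appending $u_w$ raises the rank by one exactly when some vector in the kernel of the first map has $u_w\ne0$. This says that some polynomial starting at $w$ is supported in $E$, that is, $D_w=0$. Therefore

$$d(\mathbf y,\mathbf u_{\le w})-d(\mathbf y,\mathbf u_{<w})=\Pr\{D_w=0\}=z(w).$$

Since $d(u_w)=1$, the claim follows. ∎

# APPENDIX IV

## PROOF OF THEOREM 1

Throughout, $n$ is sufficiently large in terms of $p$ and $\beta$.

We first pass to the binary field. Suppose a non-zero real codeword has margin at most 1. Vanishing on its zero set is a homogeneous system of integer linear equations in $(u_w)_{w\in\mathcal G}$. Take an integer solution with greatest common divisor 1 and reduce it modulo 2. This gives a non-zero binary polynomial, with monomials indexed in $\mathcal G$, of margin at most 1.

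Let $B_w$ be the event that there is such a binary polynomial starting at $w$. By Proposition 1,

$$P_e\le\sum_{w\in\mathcal G}\Pr(B_w),\qquad \Pr(B_w)\le\Pr\{D_w\le1\}. \tag{8}$$

If $z(w)\le\theta/M$, then (6) gives $\Pr(B_w)\le\theta/p$. The other strings in $\mathcal G$ satisfy $\theta/M<z(w)\le\theta$. Call such a string *regular* if it contains a $-$ sign such that the prefix $a$ before that sign has $z(a)\le M^{-4}$ and at least $\sqrt n$ plus signs come after it. Otherwise call it *exceptional*.

For regular strings we use the following fact about Reed–Muller codes ([13]; [14, Chs. 13 and 15]).

> The support of a non-zero binary polynomial in $k$ variables of degree at most $k-r$ either is an affine subspace of dimension $r$ or has at least $\frac32\,2^r$ points.

*Lemma 1*. If $w$ is regular, then $\Pr(B_w)\le\theta/p$.

Proof. Take the $-$ sign and the prefix $a$ from the definition, and let $r\ge\sqrt n$ be the number of $+$ signs after it. Put $\zeta=z(a)\le M^{-4}$, $\ell=2^r$ and $k=n-|a|$. A $-$ sign multiplies $z$ by a factor between 1 and 2, and a $+$ sign squares it. So for every string $b$ of length $k$,

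$$\zeta^{2^{r(b)}}\le z(ab)\le(M\zeta)^{2^{r(b)}}.$$

In particular, if $r(b)<r$, then

$$z(ab)\ge\zeta^{\ell/2}\ge M(M\zeta)^\ell\ge Mz(w)>\theta,$$

and $ab\notin\mathcal G$. Thus, for a polynomial witnessing $B_w$, the non-zero polynomial $g_a$ has degree at most $k-r$.

By (3) and the quoted fact, $B_w$ implies $\sum_{\eta\in S}D_a(\eta)\le1$ for some $S\subseteq\{0,1\}^k$ that is an affine subspace of size $\ell$ or a set of size $3\ell/2$. For a given $S$, one summand must then be at most 1 and all the others must be 0. By (6), this has probability at most

$$|S|\,\Pr\{D_a\le1\}\,\zeta^{|S|-1}\le\frac{M^2}{p}\,\zeta^{|S|}.$$

There are at most $M^{n+1}$ affine subspaces of size $\ell$ and at most $M^{3\ell/2}$ sets of size $3\ell/2$. Since $(M\zeta)^{3\ell/2}\le\zeta^\ell$, the union bound gives

$$\Pr(B_w)\le 2M^{n+3}\zeta^\ell/p.$$

Finally, the $-$ sign after $a$ gives $\theta\ge z(w)\ge z(a{-})^\ell\ge(3\zeta/2)^\ell$. Hence

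$$\Pr(B_w)\le 2^{n^2+3n+1}(2/3)^\ell\,\theta/p\le\theta/p,$$

because $\ell\ge2^{\sqrt n}$. ∎

*Lemma 2*. The sum of $\Pr(B_w)$ over exceptional $w$ is at most $M^{0.9}\theta$.

Proof. Put $s=\sqrt n$ and $t(\cdot)=\log(1/z(\cdot))$. Write an exceptional string as $w=ab$, where $a$ is its longest prefix with $z(a)\ge2^{-s}$. Since $\theta<2^{-s}\le p$, this prefix exists and $b$ is non-empty. The first sign of $b$ must be $+$, so $z(a)^2<2^{-s}$ and

$$2^{-s}\le z(a)\le1/2. \tag{9}$$

After that first sign, $t$ stays above $s$. Each further $+$ doubles $t$. Each $-$ lowers $t$ by at most 1, and so multiplies it by at least $1-1/s$. As $(1-1/s)^n\ge4^{-s}$ and $s\ge2$, every non-empty prefix $b'$ of $b$ satisfies

$$t(ab')\ge2^{\,r(b')-2s}. \tag{10}$$

This restricts $b$ in two ways.

i) Since $t(w)<\log(M/\theta)=M^\beta+2n\le2^{n/2}$, we have $r(b)\le n/2+2s$.

ii) The string $b$ has at most $5s$ maximal runs of $+$ signs. Otherwise, consider the $-$ sign that follows run number $\lceil3s\rceil$. By (10), the prefix before it has $t\ge2^s\ge4n$. At least $s$ plus signs come after it, so $w$ would be regular.

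A string is determined by its length and the endpoints of its runs of $+$ signs. By ii), there are at most $(n+1)^{10s+1}=M^{o(1)}$ choices for $b$.

To count the choices for $a$, put $\phi(z)=\sqrt{z(1-z)}$. By the Cauchy–Schwarz inequality,

$$\phi(z^2)+\phi(2z-z^2)=\phi(z)\Big(\sqrt{z(1+z)}+\sqrt{(1-z)(2-z)}\Big)\le\sqrt3\,\phi(z).$$

Thus $\sum_{|a|=m}\phi(z(a))\le3^{m/2}$. A string satisfying (9) has $\phi(z(a))\ge2^{-s}$, so there are at most $2^s3^{m/2}$ such strings of length $m$.

Fix $b$ and let $r=r(b)$. Then $a$ has length $n-|b|\le n-r$. By (5), (8) and (9), each exceptional string $ab$ contributes at most $2^{r+s}\theta$. Together they contribute at most

$$4^s\,2^r\,3^{(n-r)/2}\,\theta\ \le\ M^{o(1)}\,12^{n/4}\,\theta,$$

by i) and because the left side increases with $r$. Summing over $b$ and using $12^{1/4}<2^{0.9}$ proves the lemma. ∎

We can now finish the proof. Every non-exceptional string in $\mathcal G$ contributes at most $\theta/p$ to (8). With Lemma 2, this gives

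$$P_e\le\frac{M\theta}{p}+M^{0.9}\theta\le\Big(1+\frac1p\Big)2^{-M^\beta}.$$

For the rate we use the theorem of Arıkan and Telatar [4] for the binary erasure channel: for each $0<\gamma<1/2$, the fraction of $w\in\{-,+\}^n$ with $z(w)\le2^{-M^\gamma}$ tends to $1-p$. Choose $\beta<\gamma<1/2$. For large $M$ we have $2^{-M^\gamma}\le\theta\le2^{-M^\beta}$, so $N/M=|\mathcal G|/M\to1-p$. ∎
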